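# Reliability of Uncertainty Estimates via a General Bias-Variance Trade-Off

Claude

*Autonomous unpublished manuscript*

## Abstract

The variance term of a proper score, the Bregman Information, requires no test labels and is used to estimate the error of individual predictions. It only bounds this error from below, and the remainder is bias. We determine how much of the error it must reveal.

For exponential families and generalized linear models, we prove a bias-variance trade-off on average over a log-concave prior. It holds for every learner, test input, dimension, and sample size. For kernel scores, the least attainable value of $\text{bias}+\frac nm\,\text{variance}$ with $n$ samples equals the Bayes error with $m\le n$ samples, up to a constant that is 2 in exponential families. A learner can therefore hide its error only by wasting its data. The Bregman Information of the Bayes predictor lies between constant multiples of the gains from the last and the next doubling of the training set.

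Among continuous strictly proper scores for classification, guarantees of this kind hold if and only if the divergence is symmetric up to a constant factor. The log score fails this condition and satisfies the guarantees up to a logarithm. We also find its minimax bias-variance frontier in nonparametric classification. Unlike the Brier score, it permits a stretched-exponentially small bias together with vanishing variance.

## 1 INTRODUCTION

The error of a prediction cannot be observed without a label, but its variability under retraining can. Gruber and Buettner (2023) made this variability precise for all strictly proper scores. They split the expected loss into noise, bias, and a Bregman Information, and proposed the last term as an instance-level uncertainty estimate under domain drift.

The decomposition guarantees that a large Bregman Information implies a large error. Applications rely on the converse, since they accept a prediction when its Bregman Information is small. The converse can fail: a constant predictor has no variance, and in the simulations of Gruber and Buettner the Bregman Information of a Gaussian process classifier fades away from the training data. What is missing is a lower bound on the variance term that applies to an arbitrary learner at a given input.

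In this work, we obtain such a bound from the learning curve at that input. Let $R_m$ be the least error attainable with $m$ samples. For the Brier score and an exponential family with a log-concave prior, every learner trained on $n$ samples satisfies

$$\sqrt{\text{Bias}}+\sqrt{\tfrac nm\,\text{Variance}}\;\ge\;\sqrt{R_m}\qquad\text{for all }m\ge1 .$$

Small values of $m$ limit how far the variance can be reduced, and large values limit how far the bias can be reduced. Our **contributions** are the following:

- In Section 3.2, we characterize the continuous strictly proper scores for which a trade-off of this kind holds. The same scores are exactly those whose Bregman Information tracks the error that more data removes.
- In Sections 3.3 to 3.5, we give explicit bounds for kernel scores and the log score, together with learners that attain the trade-off for $m\le n$. For kernel scores, the visible fraction of a learner's error is at least its data efficiency, up to a constant.
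- In Section 4, we determine the minimax frontier of the log score over Hölder classes. It becomes flat at small bias, which does not happen for the squared error.

## 2 BACKGROUND

We first recall the decomposition, then introduce the statistical models, and finally discuss earlier trade-offs. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to constant factors.

### 2.1 Proper Scores and Bregman Information

Let $S$ be a strictly proper score on a convex set $\mathcal P$ of distributions (Gneiting and Raftery, 2007). We write $S(P)\cdot Q$ for the expected score of the prediction $P$ under $Q$. The negative entropy and the divergence are

$$G(Q)=S(Q)\cdot Q,\qquad d(P,Q)=G(Q)-S(P)\cdot Q .$$

For a random prediction $\hat f$, the variance term of Gruber and Buettner (2023) is the **Bregman Information** generated by the convex conjugate $G^*$. Because $G^*(S(P))=0$, it equals

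$$\mathbb B_{G^*}[S(\hat f)]=-G^*\big(\mathbb E\,S(\hat f)\big)=\inf_{Q\in\mathcal P}\mathbb E\,d(\hat f,Q).\tag{1}$$

Their bias term at a target $Q$ is $\mathbb E\,d(\hat f,Q)$ minus (1). The variational form goes back to Heskes (1998) and Pfau (2013).

A **kernel score** has $d(P,Q)=\|\Psi(P)-\Psi(Q)\|^2$ for a mean embedding $\Psi$ into a separable Hilbert space. Examples are the Brier score, the continuous ranked probability score, and the energy score. Here (1) is the variance of $\Psi(\hat f)$. For Hilbert-valued $X$ we write $\mathbb V[X\mid\mathcal F]=\mathbb E[\|X-\mathbb E[X\mid\mathcal F]\|^2\mid\mathcal F]$.

In classification, $\mathcal P$ is the open simplex over $k\ge2$ classes. The **log score** has $d(P,Q)=\mathrm{KL}(Q\|P)$, and (1) is the Jensen gap of the LogSumExp function at the logits.

### 2.2 Log-Concave Models and Learning Curves

A parameter $\theta$ is drawn from a prior density proportional to $e^{-W}$ on an open convex subset $\Theta$ of a Euclidean space, where $W$ is convex and $C^2$. Given $\theta$, the observations $Z_1,Z_2,\dots$ are i.i.d. with a positive density $p_\theta$ that is $C^2$ in $\theta$. We set

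$$D_n=(Z_1,\dots,Z_n),\qquad H(z,\theta)=-\nabla_\theta^2\ln p_\theta(z),\qquad I(\theta)=\mathbb E_\theta H(Z_1,\theta).$$

The symbol $\mathbb E_\theta$ conditions on $\theta$, while $\mathbb E$ also averages over the prior.

**Definition 2.1.** The model is **log-concave with constant $\kappa$** in either of two cases.

- **(E)** $H(z,\theta)=I(\theta)$ for all $z$, and $\nabla^2W+I\succ0$. We then set $\kappa=0$.
- **(G)** $\nabla^2W\succ0$, and $0\preceq H(z,\theta)\preceq\kappa\nabla^2W(\theta)$ for all $z,\theta$.

Case (E) covers exponential families in their natural parameter. Case (G) covers generalized linear models with random inputs and bounded curvature. For example, softmax regression with a standard Gaussian prior and features of norm at most 1 has $\kappa=\frac12$, for any input distribution and any number of features and classes. In both cases $I(\theta)$ may be singular, so the training data may be silent about some directions.

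A **target** is any measurable map $\theta\mapsto Q_\theta\in\mathcal P$. Typically, $Q_\theta$ is the label distribution at a test input. Nothing ties this input to the training distribution, so arbitrary domain drift is allowed.

A **learner** $\hat f$ is any measurable $\mathcal P$-valued function of $D_n$ and an independent seed. It may be a neural network, and it need not know the model. Its Bregman Information and bias at $\theta$ are

$$B(\theta)=\inf_Q\mathbb E_\theta\,d(\hat f,Q),\qquad b(\theta)=\mathbb E_\theta\,d(\hat f,Q_\theta)-B(\theta).$$

Their prior averages are $B$ and $b$, and $\mathcal E=b+B$ is the **error** in excess of the noise.

The Bayes predictor $f_m=\mathbb E[Q_\theta\mid D_m]$ has the least error among learners with $m$ samples. Its error $R_m$ is the **learning curve**, and its average Bregman Information is $B_m^*$. We assume that $R_0$ and $\mathcal E$ are finite and that $\mathcal P$ contains the mixtures we form.

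### 2.3 Other Bias-Variance Trade-Offs

Low (1995) determined the trade-off for linear functionals in Gaussian white noise. The closest work is Derumigny and Schmidt-Hieber (2023). They develop change-of-expectation inequalities and apply them to white noise, boundary estimation, and sparse models, mainly for the worst-case squared error. They also show that a rate-optimal sparse estimator can have variance of smaller order than its risk. Our bounds apply to every target in every log-concave model, treat general scores, and come with matching learners.

Kur et al. (2023) bound the variance of empirical risk minimization from above. Eaton et al. (2026) bound model disagreement from above by the gain from increasing the model size. Kamatsuka and Watanabe (2026) study unbiased estimation under Bregman losses. That ensembles remove variance is shown by Gupta et al. (2022) and Gruber and Buettner (2023). Our upper bounds on $B_n^*$ restate this argument, and the lower bounds are our contribution.

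Epistemic uncertainty is often described as the error that more data would remove. Bickford Smith et al. (2025) and Young (2026) question whether the usual posterior-based measures have this meaning. Jain and Bates (2025) relate such measures to resampling asymptotically. Section 3.5 establishes this meaning for the variance across training sets, at finite sample sizes.

Technically, applying the Cramér–Rao inequality to an arbitrary bias function under a prior is classical; see Ben-Haim and Eldar (2009). We combine it with the Brascamp–Lieb inequality for the posterior at a *different* sample size. Chewi and Pooladian (2023) pair the same two inequalities in optimal transport.

## 3 A GENERAL BIAS-VARIANCE TRADE-OFF

All models in this section are log-concave. The proofs are in Appendix B.

### 3.1 Learning the Mean Prediction

If a statistic has small variance, then its mean changes slowly with $\theta$. A slowly changing function of $\theta$ is nearly constant under a log-concave posterior. The following lemma combines these facts. From here on,

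$$c=2\ \text{ in case (E)},\qquad c=6+3\kappa\ \text{ in case (G)}.$$

**Lemma 3.1.** *Let $g$ be a square-integrable function of $D_n$ and a seed, with values in a separable Hilbert space. Put $u(\theta)=\mathbb E_\theta\,g$ and $V=\mathbb E\|g-u\|^2$.*

*(a) For every $m\ge1$, we have $\mathbb E\,\mathbb V[u\mid D_m]\le(1+\kappa)\frac nmV$.*

*(b) For even $n$, we have $\mathbb E\,\mathbb V[g\mid D_{n/2}]\le cV$.*

*(c) If $g$ is real and in $L^p$ with $p\ge2$, then $\|u-\mathbb E[u\mid D_m]\|_p\le C_{p,\kappa}\sqrt{n/m}\,\|g-u\|_p$.*

The dimension of $\theta$ does not appear. The lemma therefore remains informative when $\theta$ itself cannot be estimated.

### 3.2 A Trade-Off for Proper Scores

We call a score **quasi-symmetric** if there is a constant $K$ with $d(P,Q)\le K\,d(Q,P)$ for all $P,Q$. This condition is familiar from the theory of the Monge–Ampère equation (Forzani and Maldonado, 2004). It decides whether the variance term is reliable.

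**Theorem 3.2.** *For a continuous strictly proper score on the open simplex, the following are equivalent.*

*(i) The score is quasi-symmetric.*

*(ii) For each $\kappa\ge0$ there are constants $C,q$ such that, for every log-concave model with constant $\kappa$, every target, every learner, and all $1\le m\le n$,*

$$\underbrace{R_m}_{\text{Learning curve}}\le C\Big(\underbrace{b}_{\text{Bias}}+\big(\tfrac nm\big)^{q}\underbrace{B}_{\text{Variance}}\Big).$$

*(iii) For each $\kappa\ge0$ there is a constant $C$ such that, for every such model, every target, and every even $n$,*

$$C^{-1}\underbrace{(R_{n/2}-R_n)}_{\text{Last doubling}}\le B_n^*\le C\underbrace{(R_n-R_{2n})}_{\text{Next doubling}}.$$

Statement (ii) supplies the converse that the decomposition lacks. Suppose that a learner clearly beats everything achievable with $m$ samples, in the sense that $R_m\ge2C\mathcal E$. Then

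$$(m/n)^q\,\mathcal E\le B\le\mathcal E .$$

The Brier score, the spherical score, and the power scores with $G(P)=\sum_yP_y^\beta$, $\beta>1$, are quasi-symmetric. The log score is not. For every score that is not, both (ii) and (iii) already fail in coin tossing with a Beta prior.

### 3.3 Kernel Scores as a Special Case

For kernel scores, the constants are explicit and the outcome space is arbitrary. We describe the frontier of attainable pairs $(b,B)$ through its supporting lines,

$$\Phi_n(m)=\inf_{\hat f}\Big\{b+\frac nmB\Big\},$$

where the infimum runs over all learners with $n$ samples.

**Theorem 3.3.** *For a kernel score, every learner satisfies*

$$\sqrt{R_m}\le\sqrt b+\sqrt{(1+\kappa)\tfrac nmB}\qquad\text{for all }m\ge1.\tag{2}$$

*Moreover,*

$$\frac{R_m}{2+\kappa}\le\Phi_n(m)\le R_m\qquad\text{for }1\le m\le n.\tag{3}$$

*The upper bound is achieved by averaging $f_m$ over all subsamples of size $m$.*

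Thus, penalizing the variance by a factor $\lambda\ge1$ costs as much as discarding all but a fraction $1/\lambda$ of the data. In this weighted sense, no method of variance reduction beats subsample averaging by more than the factor $2+\kappa$.

Define the **data efficiency** of a learner as the largest ratio $m/n\le1$ with $R_m\ge4\mathcal E$, or zero if there is none.

**Corollary 3.4.** *For a kernel score, every learner satisfies*

$$B\ge\frac{\text{data efficiency}}{1+\kappa}\;\mathcal E .$$

*Conversely, for every $m\le n$ some learner has $\mathcal E\le R_m$ and $B\le\frac mnR_m$. If $R_m\asymp m^{-\alpha}$ with $0<\alpha<1$, then every sequence of learners with $\mathcal E\lesssim n^{-\alpha}$ has $b\asymp B\asymp n^{-\alpha}$.*

### 3.4 Classification Log-Likelihood as a Borderline Case

By Theorem 3.2, the log score cannot satisfy these bounds with constants alone. One logarithm is enough to restore them. Let

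$$\omega(v)=4v\big(2+\ln_+(k/v)\big),\qquad \tilde R_m=\mathbb E\,\mathbb V\big[\sqrt{Q_\theta}\mid D_m\big],\qquad q(\theta)=\min_yQ_\theta(y),$$

where square roots act coordinatewise and $\omega(0)=0$.

**Theorem 3.5.** *For the log score, $\tilde R_m\le R_m\le\omega(\tilde R_m)$. Every learner satisfies, for all $m\ge1$,*

$$\tilde R_m\le(2+\kappa)\Big(2b+\frac nmB+\mathbb E\min\Big\{B(\theta),\frac{4B(\theta)^2}{q(\theta)}\Big\}\Big).\tag{4}$$

*For $1\le m\le n$,*

$$R_m\le(4+2\kappa)\,\omega(\Phi_n(m))\qquad\text{and}\qquad\Phi_n(m)\le9\,\omega(R_m).\tag{5}$$

The last term of (4) has no counterpart for kernel scores. Section 4 shows that it is necessary.

### 3.5 Ensemble Predictions and Reducible Error

We now make Theorem 3.2(iii) explicit. Let $f_n$ and $f_n'$ be the Bayes predictors trained on the two halves of $D_{2n}$. For the log score, the ensemble estimator of Gruber and Buettner (2023) with these two members is $-\ln\sum_y\sqrt{f_n(y)f_n'(y)}$. We denote its expectation by $\hat B_n$.

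**Theorem 3.6.** *Let $n$ be even. For a kernel score,*

$$\frac{R_{n/2}-R_n}{c}\le B_n^*\le2(R_n-R_{2n}).\tag{6}$$

*For the log score,*

$$R_{n/2}-R_n\le c\,\omega(\hat B_n)\qquad\text{and}\qquad\hat B_n\le\min\{B_n^*,\,R_n-R_{2n}\}.\tag{7}$$

*The logarithm in (7) is necessary. There are two-class problems of type (E) with $B_2^*\le\alpha$ and $R_1-R_2\sim\frac1{12}\alpha\ln\frac1\alpha$ as $\alpha\to0$.*

Summing (6) over successive doublings, with $R_\infty=\lim_mR_m$, gives

$$\tfrac12\sum_{j\ge0}B^*_{2^jn}\le R_n-R_\infty\le c\sum_{j\ge1}B^*_{2^jn}.$$

Along the learning curve, the Bregman Information thus accounts for all of the error that data from the training domain can remove, and for none of the rest.

**Example 3.7.** Let $\theta\sim\mathcal N(0,\mathrm{Id})$ and $Z_i\sim\mathcal N(\Sigma^{1/2}\theta,\mathrm{Id})$, and predict $\langle x,\theta\rangle$ under the squared error. Then

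$$R_m=x^\top(\mathrm{Id}+m\Sigma)^{-1}x,\qquad B_n^*=x^\top n\Sigma(\mathrm{Id}+n\Sigma)^{-2}x .$$

If $x$ drifts into the kernel of $\Sigma$, the error is $\|x\|^2$, while the Bregman Information and the gain from more data both vanish. This resembles the behavior of Gaussian processes mentioned in Section 1. Further, the ridge predictor $x^\top(\mathrm{Id}+m\Sigma)^{-1}m\Sigma^{1/2}\bar Z_n$ has $b+\frac nmB=R_m$ for every $m$. In this model, (3) therefore also holds for $m>n$.

## 4 NONPARAMETRIC CLASSIFICATION

Bounds under a prior imply worst-case bounds. In this section, we use (4) to determine a minimax frontier for the log score.

### 4.1 The Frontier over Hölder Classes

Let the inputs be uniform on $[0,1]^r$ and the labels binary. The true logit function $z$ takes values in $[-1,1]$ and satisfies $|z(x)-z(x')|\le\|x-x'\|_\infty^s$, where $0<s\le1$. Fix a test input $x_0$. Among learners whose bias at $x_0$ is at most $\beta$ for all such $z$, let $V_n(\beta)$ be the infimum of the worst-case Bregman Information at $x_0$.

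**Theorem 4.1.** *There are constants $c_0>0$ and $n_0$ such that, for $n\ge n_0$ and $\exp(-c_0n^{s/(s+r)})\le\beta\le c_0$, the log score has*

$$V_n(\beta)\asymp\min\big\{n^{-1}\beta^{-r/(2s)},\;n^{-s/(s+r)}\big\}.$$

*The Brier score has $V_n(\beta)\gtrsim n^{-1}\beta^{-r/(2s)}$ for all $0<\beta\le c_0$, and under it every learner has worst-case bias $\gtrsim n^{-2s/r}$. All constants depend only on $r$ and $s$.*

Down to $\beta=n^{-2s/(s+r)}$, the log score follows the classical trade-off. Below this level, reducing the bias further costs only a constant factor in variance. The reason is that the LogSumExp function grows linearly, so a rare and very large logit can move the mean logit cheaply.

### 4.2 Practical Limitations and Future Work

The results of Section 3 are averages over a prior, and log-concavity cannot simply be dropped. Let $\theta_1=\pm a$ and $\theta_2=\pm1$ be independent and uniform, observe $\mathcal N(\theta_1,1)$, and use the Brier score with

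$$Q_\theta(1)=\tfrac12+\tfrac14\operatorname{sign}\theta_1+\varepsilon\theta_2 .$$

Then $R_m=r_m+2\varepsilon^2$ with $r_m\asymp\mathbb P(\mathcal N(0,1)>a\sqrt m)$. Choose $2\varepsilon^2=r_{n/2}/8$ and let $a\to\infty$, so that $r_n/r_{n/2}\to0$. The Bayes predictor eventually has data efficiency at least $\frac12$, yet $B_n^*\le r_n=o(R_n)$.

The learner that attains the flat part of Theorem 4.1 uses the known input distribution and an event far too rare for any realistic ensemble to observe. It shows what the definition of bias permits and is not a practical method.

We do not determine the best exponent $q$ in Theorem 3.2, nor $\Phi_n(m)$ for general models when $m>n$. Our Bregman Information includes the randomness of the training set, so the results do not cover ensembles that vary only the seed.

## 5 CONCLUSION

In log-concave models, the learning curve at an input constrains the bias and variance of every learner at that input. Data-efficient learners must display a fixed share of their error as Bregman Information, and for the Bayes predictor this quantity tracks the gain from more data. These guarantees hold with constant factors exactly for quasi-symmetric scores, and with one additional logarithm for the log score.

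## A OVERVIEW

Section B.1 states the external results we use and proves two auxiliary lemmas. Sections B.2 to B.7 prove the results of the main text in their order of appearance.

## B MISSING PROOFS

### B.1 Preliminaries

**Brascamp–Lieb inequality** (Brascamp and Lieb, 1976; Bobkov and Ledoux, 2000). Let $\nu\propto e^{-U}$ be a probability density on an open convex set, with $U\in C^2$ and $\nabla^2U\succ0$. For $h\in C^1\cap L^2(\nu)$,

$$\mathbb V_\nu[h]\le\mathbb E_\nu\Gamma(h),\qquad\Gamma(h)=\nabla h^\top(\nabla^2U)^{-1}\nabla h.\tag{8}$$

For $p\ge2$ and $h\in C^1\cap L^p(\nu)$, this has the standard consequence

$$\|h-\mathbb E_\nu h\|_p\le p\,\|\Gamma(h)^{1/2}\|_p.\tag{9}$$

To see this, choose $a$ such that $\operatorname{sign}(h-a)|h-a|^{p/2}$ has mean zero. Applying (8) to this function and then Hölder's inequality gives $\|h-a\|_p\le\frac p2\|\Gamma(h)^{1/2}\|_p$. Finally, $\|h-\mathbb E_\nu h\|_p\le2\|h-a\|_p$.

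**Hoeffding's variance bound** (Hoeffding, 1948). Averaging a symmetric function of $m$ i.i.d. variables over all $m$-subsets of $n$ variables multiplies its variance by at most $m/n$. This extends coordinatewise to Hilbert spaces.

**Rosenthal's inequality** (Pinelis, 1994). Let $X$ be a sum of independent centered vectors in a Hilbert space, each of norm at most $a$. Then $\|X\|_p\le C_p(\|X\|_2+a)$ for $p\ge2$.

**Assouad's embedding** (Assouad, 1983; Heinonen, 2001, Chapters 12–14). Let $\rho\ge0$ be symmetric, vanish exactly on the diagonal, and satisfy the triangle inequality up to a constant factor. Then $\rho^\epsilon$ is comparable to a metric for some $\epsilon\in(0,1]$. Suppose that some measure gives each ball finite positive mass, and that doubling the radius multiplies the mass by a bounded factor. Then the square root of this metric has a bi-Lipschitz embedding into some $\mathbb R^N$.

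We also use the following identity. If $P$ is a function of $D_m$ and independent randomness, conditioning on these gives

$$\mathbb E\,d(P,Q_\theta)=R_m+\mathbb E\,d(P,f_m).\tag{10}$$

In particular, $R_m-R_n=\mathbb E\,d(f_m,f_n)$ for $m\le n$.

**Lemma B.1 (Cramér–Rao).** *Let $g$ be a real function of $D_n$ and a seed, with $\mathbb E_\theta\,g^2<\infty$ for almost all $\theta$. Then $u(\theta)=\mathbb E_\theta\,g$ is $C^1$ on $\Theta$, and almost everywhere*

$$\nabla u\,\nabla u^\top\preceq n\,\mathbb V[g\mid\theta]\,I(\theta).$$

*Proof.* Let $L_\theta=\prod_{i\le n}p_\theta(Z_i)$ and $\ell_\theta=\nabla\ln L_\theta$. Place a given point $\theta_0$ in the interior of a simplex in $\Theta$ whose vertices $\theta_j$ satisfy $\mathbb E_{\theta_j}g^2<\infty$. Put $\bar L=\sum_jL_{\theta_j}$.

By Definition 2.1, the Hessian of $\ln L_\theta$ on this simplex is bounded by a constant $M$ that does not depend on the data. Hence $\ln L_\theta+M\|\theta\|^2/2$ is convex there, and $L_\theta\lesssim\bar L$. For a unit vector $e$, a fixed small $t$, and $\theta$ near $\theta_0$, Taylor's theorem gives

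$$L_{\theta+te}\ge L_\theta\exp\big(t\langle\ell_\theta,e\rangle-Mt^2/2\big).$$

Therefore $L_\theta(1+\|\ell_\theta\|^2)\lesssim\bar L$ near $\theta_0$, so a multiple of $\bar L$ dominates the first two derivatives of $L_\theta$. Since $(1+|g|)\bar L$ is integrable, we may differentiate under the integral. This gives

$$\mathbb E_\theta\ell_\theta=0,\qquad\mathbb E_\theta\ell_\theta\ell_\theta^\top=nI(\theta),\qquad\nabla u=\mathbb E_\theta[(g-u)\ell_\theta].$$

The Cauchy–Schwarz inequality completes the proof. ∎

The first part of the next lemma is standard; see Birgé and Massart (1998).

**Lemma B.2.** *For positive probability vectors $P$ and $Q$,*

$$\|\sqrt P-\sqrt Q\|^2\le-2\ln\langle\sqrt P,\sqrt Q\rangle\le\mathrm{KL}(Q\|P)\le\Big(2+\ln\frac1{\min_yP_y}\Big)\|\sqrt P-\sqrt Q\|^2.\tag{11}$$

*If $Q$ is random, $\bar Q=\mathbb E[Q\mid\mathcal F]$, and $v=\mathbb E\,\mathbb V[\sqrt Q\mid\mathcal F]$, then*

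$$v\le\mathbb E\,\mathrm{KL}(Q\|\bar Q)\le\omega(v).\tag{12}$$

*Proof.* The first two inequalities in (11) follow from $-\ln x\ge1-x$ and Jensen's inequality. For the third, put $t^2=Q_y/P_y$. It suffices to show

$$2t^2\ln t-t^2+1\le(2+2\ln_+t)(t-1)^2 .$$

For $t\le1$ this reads $2\ln t\le3-4/t+1/t^2$. For $t\ge1$ it reads $2\ln t\le(3t-1)(t-1)/(2t-1)$. Both are equalities at $t=1$. The derivatives of the right side minus the left side are $-2(t-1)^2/t^3$ and $2(t-1)^2(3t-1)/(t(2t-1)^2)$, which have the required signs.

The lower bound in (12) follows from (11). For the upper bound, assume $v>0$, since otherwise $Q=\bar Q$. Let $w=\mathbb E[\sqrt Q\mid\mathcal F]$ and $P=(1-v)\bar Q+v/k$. Then $\sqrt P\ge(1-v)w$ coordinatewise and $\mathbb E\|w\|^2=1-v$. Hence

$$\mathbb E\|\sqrt P-\sqrt Q\|^2\le2-2(1-v)^2\le4v.$$

Propriety gives $\mathbb E\,\mathrm{KL}(Q\|\bar Q)\le\mathbb E\,\mathrm{KL}(Q\|P)$, and (11) bounds the right side by $\omega(v)$. ∎

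Note that $\omega$ is continuous and increasing, and that $\omega(av)\le a\,\omega(v)$ for $a\ge1$.

### B.2 Proof of Lemma 3.1

By summing over an orthonormal basis, we may assume that $g$ is real. Write

$$\Lambda=\nabla^2W(\theta),\qquad A=\Lambda+\sum_{i\le m}H(Z_i,\theta),\qquad\bar A=\Lambda+mI(\theta),\qquad v=\nabla u(\theta).$$

The matrix $A\succ0$ is the Hessian of the negative log-posterior given $D_m$.

**(a)** Apply (8) to the posterior and average over $D_m$. This gives

$$\mathbb E\,\mathbb V[u\mid D_m]\le\mathbb E\big[v^\top A^{-1}v\big].\tag{13}$$

We bound the right side conditionally on $\theta$, where $v$ is deterministic. Put $w=\bar A^{-1}v$ and $\sigma^2=w^\top v=w^\top\bar Aw$. By Lemma B.1,

$$\sigma^4\le n\,\mathbb V[g\mid\theta]\,w^\top Iw\le\tfrac nm\mathbb V[g\mid\theta]\,\sigma^2,\qquad\text{so}\qquad\sigma^2\le\tfrac nm\mathbb V[g\mid\theta].\tag{14}$$

In case (E) we have $A=\bar A$, and (a) follows.

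In case (G), let $\Delta=A-\bar A$ and $\xi=\|\Lambda^{-1/2}\Delta w\|$. Since $v=(A-\Delta)w$ and $A\succeq\Lambda$,

$$v^\top A^{-1}v=\sigma^2-w^\top\Delta w+w^\top\Delta A^{-1}\Delta w\le\sigma^2-w^\top\Delta w+\xi^2.\tag{15}$$

Given $\theta$, the matrix $\Delta$ is a sum of $m$ independent centered terms. The condition $0\preceq H\preceq\kappa\Lambda$ implies $H\Lambda^{-1}H\preceq\kappa H$. Therefore

$$\mathbb E_\theta\,\xi^2\le m\,w^\top\mathbb E_\theta[H\Lambda^{-1}H]w\le\kappa m\,w^\top Iw\le\kappa\sigma^2.$$

So (15) has conditional mean at most $(1+\kappa)\sigma^2$. Together with (13) and (14), this proves (a).

**(b)** The map $X\mapsto(\mathbb E\,\mathbb V[X\mid D_{n/2}])^{1/2}$ is a seminorm bounded by the $L^2$ norm. Writing $g=(g-u)+u$ and using (a), we get

$$\mathbb E\,\mathbb V[g\mid D_{n/2}]\le\big(1+\sqrt{2+2\kappa}\big)^2V\le(6+3\kappa)V.$$

In case (E), fix $D_{n/2}$ and let $u_1(\theta)=\mathbb E[g\mid\theta,D_{n/2}]$. This is the mean of a function of the remaining $n/2$ observations, and the negative log-posterior has Hessian $\Lambda+\frac n2I$. So (8) and the argument for (14) give

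$$\mathbb E\,\mathbb V[u_1\mid D_{n/2}]\le\mathbb E\,\mathbb V[g\mid\theta,D_{n/2}]\le V.$$

By the law of total variance,

$$\mathbb E\,\mathbb V[g\mid D_{n/2}]=\mathbb E\,\mathbb V[u_1\mid D_{n/2}]+\mathbb E\,\mathbb V[g\mid\theta,D_{n/2}]\le2V.$$

**(c)** Using (9) in place of (8) gives

$$\mathbb E|u-\mathbb E[u\mid D_m]|^p\le p^p\,\mathbb E(v^\top A^{-1}v)^{p/2}.$$

In case (E), $v^\top A^{-1}v=\sigma^2$. In case (G), $\|\Lambda^{1/2}w\|\le\sigma$ gives $|w^\top\Delta w|\le\sigma\xi$, so (15) is at most $(\sigma+\xi)^2$. Each summand of $\Lambda^{-1/2}\Delta w$ has norm at most $\kappa\sigma$, and Rosenthal's inequality yields $\mathbb E_\theta\,\xi^p\lesssim\sigma^p$. In both cases it remains to note that (14) and Jensen's inequality give $\sigma^p\le(n/m)^{p/2}\,\mathbb E_\theta|g-u|^p$. ∎

### B.3 Proof of Theorem 3.2

For $P\ne Q$, let $P_t=P+t(Q-P)$ and $\gamma(t)=d(P,P_t)$. The function $\gamma$ is convex and differs from $G(P_t)$ by an affine function. It is $C^1$ because $S$ is a continuous subgradient of $G$. Moreover,

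$$\gamma(0)=\gamma'(0)=0,\qquad d(P_t,P)=t\gamma'(t)-\gamma(t).\tag{16}$$

#### B.3.1 Embedding a quasi-symmetric score

Assume (i). By (16), $t\gamma'\ge(1+1/K)\gamma$, and hence $\gamma(\frac12)\le2^{-1-1/K}\gamma(1)$. For any third distribution $P'$, propriety gives

$$d(P',P)+d(P',Q)\ge G(P)+G(Q)-2G(P_{1/2})=\gamma(1)-2\gamma(\tfrac12)\ge(1-2^{-1/K})\,d(P,Q).$$

Thus $\rho(P,Q)=d(P,Q)+d(Q,P)$ is comparable to $d$ and satisfies the triangle inequality up to a constant.

The set $\{Q:d(P,Q)<a\}$ has finite positive volume. By convexity, shrinking it toward $P$ by a factor $t\le1$ maps it into $\{Q:d(P,Q)<ta\}$. The latter set therefore has at least $t^{k-1}$ times its volume. Assouad's embedding now provides $p\ge2$ and a continuous map $\Psi:\mathcal P\to\mathbb R^N$ with

$$d(P,Q)\asymp\|\Psi(P)-\Psi(Q)\|^p.\tag{17}$$

#### B.3.2 Sufficiency

Let $g=\Psi(\hat f)$ and $u=\mathbb E_\theta\,g$. Our finiteness assumptions and (17) give $g\in L^p$. For every $Q$,

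$$\mathbb E_\theta\|g-u\|^p\le2^p\,\mathbb E_\theta\|g-\Psi(Q)\|^p\lesssim\mathbb E_\theta\,d(\hat f,Q).$$

Taking the infimum over $Q$ gives the first bound below. The second follows from Lemma 3.1(c), applied coordinatewise, and the third from Jensen's inequality:

$$\mathbb E\|g-u\|^p\lesssim B,\qquad\mathbb E\|u-\mathbb E[u\mid D_m]\|^p\lesssim(\tfrac nm)^{p/2}B,\qquad\mathbb E\|u-\Psi(Q_\theta)\|^p\lesssim b+B.\tag{18}$$

Let $\theta'$ be a fresh draw from the posterior given $D_m$. By (10), (17), and (18),

$$R_m\le\mathbb E\,d(Q_{\theta'},Q_\theta)\lesssim\mathbb E\|\Psi(Q_\theta)-\mathbb E[u\mid D_m]\|^p\lesssim b+B+(\tfrac nm)^{p/2}B.$$

This proves (ii) with $q=p/2$.

For (iii), take $\hat f=f_n$, and let $\tilde f$ be a conditionally independent copy of $f_n$ given $D_{n/2}$. Since $\tilde f$ uses only $n/2$ observations, (10) gives $R_{n/2}\le R_n+\mathbb E\,d(\tilde f,f_n)$. Hence, by (17) and (18),

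$$R_{n/2}-R_n\lesssim\mathbb E\|g-\mathbb E[u\mid D_{n/2}]\|^p\lesssim B_n^*.$$

Next, $f_n$ and $f_n'$ are independent given $\theta$. So (1), (17), and (10) give

$$B_n^*\le\mathbb E\,d(f_n,f_n')\lesssim\mathbb E\,d(f_n,f_{2n})+\mathbb E\,d(f_n',f_{2n})=2(R_n-R_{2n}).$$

#### B.3.3 Necessity

Suppose that (i) fails. Then there are pairs $P\ne Q$ for which $\varepsilon=d(Q,P)/d(P,Q)$ is arbitrarily small. The inequalities in (ii) and (iii) are invariant under rescaling the score, so we may normalize $d(P,Q)=1$. Then $\gamma(1)=1$ and $\gamma'(1)=1+\varepsilon$. Convexity and (16) imply, for $t\in[0,1]$,

$$t-\varepsilon\le\gamma(t)\le t,\qquad d(P_t,P)\le\varepsilon.\tag{19}$$

Both $\gamma(t)$ and $d(P_t,P)$ are $o(t)$ as $t\to0$.

Let the observations be Bernoulli with success probability $T\sim\mathrm{Beta}(\alpha,1)$. In the logit $\theta$ of $T$, the prior has $W(\theta)=-\alpha\theta+(1+\alpha)\ln(1+e^\theta)$. The model is thus of type (E).

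Take the target $Q_\theta=P_T$. After $j$ successes in $n$ trials, the Bayes predictor is $P_{T_n}$ with $T_n=(j+\alpha)/(n+1+\alpha)$. For $j\ge1$, this outcome has probability

$$\alpha\binom nj\int_0^1t^{j+\alpha-1}(1-t)^{n-j}\,dt=\frac\alpha j+o(\alpha)\qquad(\alpha\to0).$$

We have $R_n=\mathbb E\gamma(T)-\mathbb E\gamma(T_n)$ and $B_n^*\le\mathbb E\,d(P_{T_n},P)$. The outcome $j=0$ contributes $o(\alpha)$ to both expectations over $T_n$. As $\alpha\to0$, it follows that

$$\frac{R_n}\alpha\to\int_0^1\frac{\gamma(t)}t\,dt-\sum_{j=1}^n\frac1j\,\gamma\Big(\frac j{n+1}\Big),\qquad\limsup\frac{B_n^*}\alpha\le n\varepsilon.$$

Now let $\varepsilon\to0$. By (19) and dominated convergence, the first limit tends to $1/(n+1)$, while the second tends to $0$.

Statement (iii) with $n=2$ would give $\frac12-\frac13\le0$. Statement (ii) with $m=1$ and the learner $f_n$, whose bias is at most $R_n$, would give $\frac12\le C/(n+1)$ for every $n$. Both are impossible. ∎

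### B.4 Proof of Theorem 3.3 and Corollary 3.4

Let $g=\Psi(\hat f)$ and $u=\mathbb E_\theta\,g$. Then

$$B=\mathbb E\|g-u\|^2,\qquad b=\mathbb E\|\Psi(Q_\theta)-u\|^2,\qquad R_m=\mathbb E\,\mathbb V[\Psi(Q_\theta)\mid D_m].$$

The triangle inequality gives $\sqrt{R_m}\le\sqrt b+(\mathbb E\,\mathbb V[u\mid D_m])^{1/2}$, and Lemma 3.1(a) proves (2). By Cauchy–Schwarz,

$$R_m\le(2+\kappa)\big(b+\tfrac nmB\big).\tag{20}$$

Now average $f_m$ over all $m$-subsets of $D_n$. This preserves the mean embedding given $\theta$, and hence the bias $R_m-B_m^*$. By Hoeffding's bound, the variance becomes at most $\frac mnB_m^*$. So this learner has $b+\frac nmB\le R_m$, which proves (3) and the converse in the corollary.

If $R_m\ge4\mathcal E$, then (2) and $b\le\mathcal E$ give $(1+\kappa)\frac nmB\ge\mathcal E$. This is the first claim of the corollary.

Finally, let $R_m\asymp m^{-\alpha}$ and $\mathcal E\lesssim n^{-\alpha}$. Apply (2) with $m=\lfloor n/L\rfloor$ for a large constant integer $L$. Then $\sqrt b\le\frac12\sqrt{R_m}$, so $B\gtrsim n^{-\alpha}$. Next apply (2) with $m=Ln$. Since $\alpha<1$, its last term is at most $\frac12\sqrt{R_m}$ for large $L$, so $b\gtrsim n^{-\alpha}$. ∎

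### B.5 Proof of Theorem 3.5

The comparison of $R_m$ and $\tilde R_m$ is (12).

#### B.5.1 Lower bounds

Fix $\theta$ and suppress it in $b(\theta)$, $B(\theta)$, $q(\theta)$, and $Q_\theta$. The minimizer in (1) is $\bar f=e^B\exp(\mathbb E_\theta\ln\hat f)$, and $b=\mathrm{KL}(Q\|\bar f)$. Put

$$u=\mathbb E_\theta\sqrt{\hat f},\qquad w=e^{-B/2}\sqrt{\bar f}.$$

By Jensen's inequality, $u\ge w$ coordinatewise and $\|u\|\le1$. In particular,

$$\mathbb V\big[\sqrt{\hat f}\mid\theta\big]=1-\|u\|^2\le1-e^{-B}\le B.\tag{21}$$

We claim that

$$\|u-\sqrt Q\|^2\le2b+\min\{B,\,4B^2/q\}.\tag{22}$$

Jensen's inequality and (11) give $\|u-\sqrt Q\|^2\le b+B$. This proves the bound with the first term of the minimum, and all of (22) when $B\le b$. Suppose that $B>b$. Since $u-w\ge0$, and since $\langle\sqrt{\bar f},\sqrt Q\rangle\ge e^{-b/2}$ by (11),

$$\sqrt q\,\|u-w\|\le\langle u-w,\sqrt Q\rangle\le1-e^{-(b+B)/2}\le B.$$

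Also $\|w-\sqrt{\bar f}\|\le B/2$ and $\|\sqrt{\bar f}-\sqrt Q\|\le\sqrt b$. As $q\le\frac12$, the triangle inequality gives $\|u-\sqrt Q\|\le\sqrt{2/q}\,B+\sqrt b$. Squaring proves (22).

The proof of (20) applies to any Hilbert-valued statistic and target. We apply it to $\sqrt{\hat f}$ and $\sqrt{Q_\theta}$ and insert the prior averages of (21) and (22). This gives (4).

For $m\le n$, the bracket in (4) is at most $2(b+\frac nmB)$, now with prior averages. Hence $\tilde R_m\le(4+2\kappa)\Phi_n(m)$, and the first inequality in (5) follows.

#### B.5.2 Upper bound

Let $v=\tilde R_m$. If $v=0$, then $f_m$ has no error, so assume $v>0$. Let $U$ be the average of $\mathbb E[\sqrt{Q_\theta}\mid D_m]$ over all $m$-subsets of $D_n$. By convexity and Hoeffding's bound,

$$\mathbb E\|U-\sqrt{Q_\theta}\|^2\le v,\qquad\mathbb E\,\mathbb V[U\mid\theta]\le\tfrac mnv.$$

For a nonnegative vector $x$ in the unit ball, put $y=x+(1-\|x\|)\mathbf 1/\sqrt k$ and $\Pi(x)=y/\|y\|$. The map $x\mapsto y$ is 2-Lipschitz, and $\|y\|^2\ge\|x\|^2+(1-\|x\|)^2\ge\frac12$. So $\Pi$ is $\sqrt8$-Lipschitz, and it fixes unit vectors. Define

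$$\hat f=(1-v)\,\Pi(U)^2+v/k .$$

The coordinatewise map $x\mapsto\sqrt{(1-v)x^2+v/k}$ is 1-Lipschitz and moves a nonnegative unit vector by at most $\sqrt{2v}$. Therefore

$$\mathbb E\big\|\sqrt{\hat f}-\sqrt{Q_\theta}\big\|^2\le18v,\qquad\mathbb E\,\mathbb V\big[\sqrt{\hat f}\mid\theta\big]\le8\tfrac mnv.$$

Put $L=2+\ln(k/v)$, and let $\hat f'$ be an independent copy of $\hat f$ given $\theta$. By (11),

$$b\le18Lv,\qquad B\le\mathbb E\,d(\hat f,\hat f')\le16L\tfrac mnv.$$

Thus $\Phi_n(m)\le34Lv\le9\,\omega(v)\le9\,\omega(R_m)$. ∎

### B.6 Proof of Theorem 3.6

For a kernel score, $R_{n/2}-R_n=\mathbb E\,\mathbb V[\Psi(f_n)\mid D_{n/2}]$. By Lemma 3.1(b), this is at most $cB_n^*$. In the other direction,

$$B_n^*=\tfrac12\mathbb E\,d(f_n,f_n')\le\mathbb E\,d(f_n,f_{2n})+\mathbb E\,d(f_n',f_{2n})=2(R_n-R_{2n}).$$

For the log score, (11) gives $\mathbb E\,\mathbb V[\sqrt{f_n}\mid\theta]\le\hat B_n$. By (12) and Lemma 3.1(b),

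$$R_{n/2}-R_n=\mathbb E\,\mathrm{KL}(f_n\|f_{n/2})\le\omega(c\hat B_n)\le c\,\omega(\hat B_n).$$

The two-member estimator equals $\min_Q\frac12\big(d(f_n,Q)+d(f_n',Q)\big)$. Choosing $Q=f_{2n}$ gives $\hat B_n\le R_n-R_{2n}$. Choosing the minimizer in (1) given $\theta$ gives $\hat B_n\le B_n^*$.

For the last claim, use the Beta model of Section B.3.3 with two classes and $Q_\theta(1)=T/2$. Letting $Q$ in (1) approach the point mass on class $0$ gives

$$B_2^*\le\mathbb E[-\ln(1-T_2/2)]\le\mathbb E\,T\le\alpha.$$

As a function of the probability $x$ of class 1, the negative entropy is bounded and equals $x\ln x+O(x)$. With probability $1-O(\alpha)$ there is no success, and then $f_n(1)=\alpha/(2n+2+2\alpha)$. Hence

$$\mathbb E\,G(f_n)=-\frac{\alpha\ln(1/\alpha)}{2(n+1)}+O(\alpha).$$

It follows that $R_1-R_2=\mathbb E\,G(f_2)-\mathbb E\,G(f_1)\sim\frac1{12}\alpha\ln\frac1\alpha$. ∎

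### B.7 Proof of Theorem 4.1

We use that the softplus function $\ln(1+e^x)$ is 1-Lipschitz with second derivative at most $\frac14$. In particular, two Bernoulli laws whose logits differ by $\delta$ have divergence at most $\delta^2/8$.

#### B.7.1 Lower bounds

Consider a learner with worst-case bias at most $\beta$ and finite worst-case Bregman Information $V$. For small $h>0$, let

$$z_\theta(x)=\theta\,\big(h^s-\|x-x_0\|_\infty^s\big)_+,\qquad\theta\in(-1,1),\qquad W(\theta)=\theta^2/2.$$

These functions belong to the Hölder class. The model is of type (G) with $\kappa=\frac14$, and $q(\theta)\ge\frac14$.

Take $m=\lfloor2^{-r}h^{-2s-r}\rfloor$. The laws of $D_m$ under $\theta$ and $-\theta$ have Kullback–Leibler divergence at most $m\cdot\frac18(2h^s)^2(2h)^r\le\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. For any estimator of $\sqrt{Q_\theta}$, the mean squared errors at $\theta$ and $-\theta$ therefore sum to at least

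$$\tfrac14\big\|\sqrt{Q_\theta}-\sqrt{Q_{-\theta}}\big\|^2\gtrsim\theta^2h^{2s}.$$

Averaging over the symmetric prior gives $\tilde R_m\gtrsim h^{2s}$. By (4), there is a constant $C$ with

$$h^{2s}\le C\big(\beta+V^2+nVh^{2s+r}\big).$$

If $V$ exceeds a small constant, there is nothing to prove. Otherwise, for small $c_0$, we may choose $h^{2s}=2C(\beta+V^2)$. This gives

$$V\gtrsim n^{-1}(\beta+V^2)^{-r/(2s)}.$$

If $V^2\le\beta$, then $V\gtrsim n^{-1}\beta^{-r/(2s)}$. If $V^2>\beta$, then $V\gtrsim n^{-s/(s+r)}$.

For the Brier score, the same argument with (20) in place of (4) has no term $V^2$. Thus $V\gtrsim n^{-1}\beta^{-r/(2s)}$. Since $V\le\frac12$ for this score, we get $\beta\gtrsim n^{-2s/r}$.

#### B.7.2 A nearly unbiased logit

We use harmonic numbers $a_j=\sum_{i\le j}1/i$ in place of logarithms, as is done in entropy estimation (Grassberger, 2003). Given $J$ successes in $N$ trials with success probability $p\in[\frac14,\frac34]$, let $L_N=a_J-a_{N-J}$.

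The formula $a_j=\int_0^1\frac{1-t^j}{1-t}\,dt$ gives $\mathbb E\,a_J=\sum_{i\le N}\frac{1-(1-p)^i}i$. So $\mathbb E\,L_N$ is the $N$-th partial sum of the series $\ln\frac p{1-p}=\sum_{i\ge1}\frac{p^i-(1-p)^i}i$.

With $J'\sim\mathrm{Bin}(N-1,p)$, the Efron–Stein inequality gives

$$\mathbb V[a_J]\le Np(1-p)\,\mathbb E\frac{2}{(J'+1)(J'+2)}\le\frac{2(1-p)}{p(N+1)}\le\frac6N.$$

The same bound holds for $a_{N-J}$. Consequently,

$$\Big|\mathbb E\,L_N-\ln\tfrac p{1-p}\Big|\le3e^{-N/4},\qquad\mathbb V[L_N]\le\frac{24}N.\tag{23}$$

#### B.7.3 Upper bounds

Let $\mathcal C\subset[0,1]^r$ be a cube of side $h$ that contains $x_0$. Let $z_{\mathcal C}$ be the logit of $\mathbb P(Y=1\mid X\in\mathcal C)$. This probability lies in $[\frac14,\frac34]$, and $|z_{\mathcal C}-z(x_0)|\le h^s$.

Put $N=\lfloor nh^r/2\rfloor$. Let $\hat z_0$ be $L_N$ applied to the first $N$ labels with inputs in $\mathcal C$, or $0$ if there are fewer than $N$. By the Chernoff bound, the latter has probability at most $e^{-N/4}$. So (23) gives

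$$|\mathbb E\,\hat z_0-z_{\mathcal C}|\le4e^{-N/4},\qquad\mathbb V[\hat z_0]\lesssim1/N.\tag{24}$$

*Case $\beta\ge n^{-2s/(s+r)}$.* Take $h=\beta^{1/(2s)}$ and predict the logit $\hat z_0$. The bias is at most $\frac18(h^s+4e^{-N/4})^2$, which is below $\beta$ for large $n$. The Bregman Information is at most $\frac18\mathbb V[\hat z_0]\lesssim n^{-1}\beta^{-r/(2s)}$.

*Case $\beta<n^{-2s/(s+r)}$.* Take $h=n^{-1/(s+r)}$, so that $1/N\asymp h^s=n^{-s/(s+r)}$. Let $\mathcal C'\subset[0,1]^r$ be a second cube containing $x_0$, of side $e^{-N/(4s)}$. Put $j=\lfloor n/2\rfloor\ge N$ and define

$$F=\{X_1,\dots,X_j\in\mathcal C',\ X_{j+1},\dots,X_{2j}\in\mathcal C\},$$

$$\delta=L_j(Y_1,\dots,Y_j)-L_j(Y_{j+1},\dots,Y_{2j}).$$

The probability of $F$ is positive and known. In the manner of randomized debiasing (Rhee and Glynn, 2015), we predict the logit

$$\hat z=\hat z_0+\frac{\mathbf 1_F}{\mathbb P(F)}\,\delta.$$

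Given $F$, the two groups of labels are i.i.d. with logits $z_{\mathcal C'}$ and $z_{\mathcal C}$, respectively. By (23) and (24),

$$|\mathbb E\,\hat z-z(x_0)|\le4e^{-N/4}+6e^{-j/4}+e^{-N/4}\le11e^{-N/4}.$$

The bias is thus at most $16e^{-N/2}$. This is below $\exp(-c_0n^{s/(s+r)})$ for $c_0\le\frac15$ and large $n$.

Because the softplus function is 1-Lipschitz, replacing $\hat z_0$ by $\hat z$ changes its Jensen gap by at most

$$2\,\mathbb E|\hat z-\hat z_0|=2\,\mathbb E\big[\,|\delta|\,\big|\,F\big]\lesssim h^s+e^{-N/4}+n^{-1/2}.$$

Since $s\le1\le r$, each term is $\lesssim n^{-s/(s+r)}$. By (24), the same holds for the Bregman Information of $\hat z_0$. Hence $V_n(\beta)\lesssim n^{-s/(s+r)}$. ∎
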